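\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,amsthm,cite,microtype}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\Ks}{\mathcal K_*}
\newcommand{\bj}{\mathbf j}
\newcommand{\sN}{\mathsf N}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sw}{sw}
\allowdisplaybreaks[2]

\title{The Asymptotic Cost of a Channel Switch\\ for Soft GRAND and for Optimal Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a channel changes state at most $S$ times in a block of length $n$, Guessing Random Additive Noise Decoding (GRAND) is known to achieve the smallest constituent capacity $C$ if $S\log n=o(n)$ and uniform input is optimal. We determine what a switch costs as $S/n\to0$. We assume finitely many memoryless states, $C>0$, uniform input as the unique optimizer for each worst state, and square-integrable log-likelihood ratios relative to the worst states. A single-letter parameter $\theta\le1$ governs the answer. If $\theta>0$, each switch lowers the logarithm of the largest code size, at fixed average error, by $\kappa\ln(n/S)-\zeta\sqrt{\ln(n/S)}$, with total remainder $o(\sqrt n+S\sqrt{\ln(n/S)})$. Here $\kappa=\theta/2$ for $\theta<1$, $\kappa=1$ for $\theta=1$, and $\zeta$ is explicit. In this case the capacity equals $C$ exactly when $S=o(n)$. If $\theta\le0$, a small linear number of switches costs no capacity. GRAND with abandonment attains these limits with deterministic codebooks, and the converse covers all codes and decoders.
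\end{abstract}

\section{Introduction}

A soft Guessing Random Additive Noise Decoding (GRAND) receiver tests candidate words in order of posterior probability \cite{duffy,solomon}. If the channel switches state at unknown times inside a codeword, that posterior is unavailable. The transmitted word may then move down the query list, and the code rate must fall to keep false acceptances rare. The question is how much rate, and how many queries, a switch must cost.

The closest earlier result is due to Razeghi \cite[Th.~2]{razeghi}. It concerns $K$ memoryless channels for which uniform input achieves capacity, and state paths with at most $S_n$ switches. Queries are ordered by an equal-weight mixture of the path posteriors. The log rank is charged the logarithm of the number of paths, and the capacity is shown to be $C=\min_kC(W_k)$ when $S_n\log n=o(n)$. The converse uses constant paths only, so it does not show whether switching costs anything. Other work on guessing decoders treats static channel uncertainty \cite{razeghi2}, unknown finite-state additive noise \cite{miyamoto}, and second-order rates under abandonment \cite{tan}.

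The switching model lies between the compound channel \cite{bbt} and the arbitrarily varying channel \cite{ahlswede,csiszar}. Dispersion results for those two models appear in \cite{polyanskiy,kosut}. The state constraints in \cite{csiszar,kosut} depend on the composition of the state sequence and do not capture a limit on switches. In universal compression of piecewise stationary sources, each unknown transition time costs a full $\ln n$ nats \cite{merhav,shamir}. Peres and Quas \cite{peres} found the entropy rate of a hidden Markov chain with rare transitions, where the state is random and typical sojourns are long.

To our knowledge, the rate lost to worst-case switching has not been determined, even to leading order. We determine it under two conditions, stated as (A1) and (A2) in Section~\ref{sec:main}. Uniform input must be the unique optimizer for each worst state, and log-likelihood ratios relative to the worst states must be square integrable. Both conditions hold for the generalized-Gaussian BPSK channels studied in \cite{razeghi}. We assume $C>0$ throughout.

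The mechanism is a short burst. Let $\rho=S_n/n$, and insert $L$ symbols of state $k$ into a long run of a worst state $j$. Under the posterior of $j$, each inserted symbol adds some amount $g_{kj}$ to the mean self-information. Even with the input known, the burst can be located among about $1/\rho$ positions only when $LD_{kj}$ exceeds $\ln(1/\rho)$, where $D_{kj}$ is the divergence between the two states. Thresholds of this type are familiar from frame synchronization \cite{chandar}. A burst uses two switches, which suggests a loss of $\frac{\theta}{2}\ln(1/\rho)$ per switch, where $\theta=\max g_{kj}/D_{kj}\le1$.

We prove that this is the true loss when $0<\theta<1$, and we find the next term. If $\theta=1$, two worst states have the same output law, and the loss is $\ln(1/\rho)$ per switch. In both cases, for every sequence $1\le S_n=o(n)$, the largest code size at average error $\epsilon$ satisfies
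\begin{equation}
\ln M^*=nC+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)-\kappa S_n\ln\frac n{S_n}+\zeta S_n\sqrt{\ln\frac n{S_n}}
+o\Big(\sqrt n+S_n\sqrt{\ln\frac n{S_n}}\Big),
\label{eq:intro}
\end{equation}
with single-letter constants $V_\epsilon,\kappa,\zeta$ (Theorem~\ref{thm:main}). The minimum query budget has the complementary expansion. For $0<\theta<1$, the optimal switching penalty is asymptotically less than half of the path-counting penalty in \cite{razeghi}.

The result also reaches a linear number of switches (Corollary~\ref{cor:linear}). Under the same conditions, if $\theta>0$, the capacity at switching rate $\rho\downarrow0$ is
\begin{equation}
C(\rho)=C-\kappa\rho\ln\frac1\rho+\zeta\rho\sqrt{\ln\frac1\rho}+o\Big(\rho\sqrt{\ln\frac1\rho}\Big).
\label{eq:linear}
\end{equation}
If $\theta\le0$, then $C(\rho)=C$ for all small $\rho$. Block-to-block drift, the other regime of \cite{razeghi}, is not considered here.

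\section{Switching Model and Query-Rank Control}

Let $\A$ be a finite Abelian group of order $a\ge2$. Logarithms are natural. Let $W_1,\dots,W_K$, $K\ge2$, be distinct memoryless channels with input alphabet $\A$ and densities $w_k(y|x)$ with respect to a common $\sigma$-finite measure. Under uniform input, the joint density, output density and posterior are
\[
P_k(x,y)=\frac{w_k(y|x)}a,\qquad q_k(y)=\sum_xP_k(x,y),\qquad p_k(x|y)=\frac{P_k(x,y)}{q_k(y)}.
\]
A posterior is taken to be uniform wherever its denominator vanishes. Write $\E_k$ and $\Var_k$ for moments under $P_k$, and define
\[
h_k=\E_k[-\ln p_k(X|Y)],\quad V_k=\Var_k[\ln p_k(X|Y)],\quad \bar h=\max_kh_k,\quad \Delta_k=\bar h-h_k,\quad C=\ln a-\bar h.
\]
We assume $C>0$. The \emph{worst states} form the set $\Ks=\{j:h_j=\bar h\}$. Since $P_k\{-\ln p_k>u\}\le ae^{-u}$, the variable $\ln p_k(X|Y)$ has all moments under $P_k$, also conditionally on $X$.

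For a state path $s$, the symbols $W_s,w_s,P_s,q_s,p_s$ denote products along $s$, and $\sw(s)$ counts the indices $i$ with $s_i\ne s_{i+1}$. The constant path in state $j$ is $\bj$. Let $\cS_n(S)$ be the set of paths of length $n$ with $\sw(s)\le S$. For $1\le S\le n$,
\begin{equation}
|\cS_n(S)|=K\sum_{r\le S}\binom{n-1}r(K-1)^r\le K\Big(\frac{eKn}S\Big)^{S}.
\label{eq:count}
\end{equation}
The path is unknown to both terminals. It may depend on the codebook but not on the message.

Let $M^*(n,S,\epsilon)$ be the largest size of a codebook in $\A^n$ that, with some decoder, has average message error at most $\epsilon$ under every $s\in\cS_n(S)$. The capacity for a sequence $(S_n)$ is the supremum of the rates achievable, for all large $n$, with this worst-path error tending to zero. We write $C(\rho)$ for the capacity when $S_n=\lfloor\rho n\rfloor$.

For a fixed observation, the corrections queried by GRAND are in bijection with candidate words, so we index queries by words. A \emph{query order} assigns, measurably in $y$, a rank $G(x|y)$ to each $x\in\A^n$, with distinct words receiving distinct ranks in $\{1,\dots,a^n\}$. GRAND with abandonment (GRANDAB) and budget $\tau$ returns the codeword of least rank if that rank is at most $\tau$, and declares an error otherwise. Define the minimum budget
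\[
\tau^*(n,S,\epsilon)=\min\Big\{\tau:\ \max_{s\in\cS_n(S)}P_s\{G(X|Y)>\tau\}\le\epsilon\text{ for some query order }G\Big\}.
\]
If $G_Q$ ranks words by nonincreasing value of a conditional probability mass function $Q$, then, as in \cite{razeghi},
\begin{equation}
\ln G_Q(x|y)\le-\ln Q(x|y).
\label{eq:rank}
\end{equation}
The mixture of \cite{razeghi} is $Q^{\rm sw}=|\cS_n(S)|^{-1}\sum_{s\in\cS_n(S)}p_s$. For every admissible $s$ it satisfies
\begin{equation}
-\ln Q^{\rm sw}\le-\ln p_s+\ln|\cS_n(S)|.
\label{eq:mix}
\end{equation}

We also use the following fact about a random variable $F$. It follows from Jensen's inequality and from $u^2\le2e^u$ for $u\ge0$:
\begin{equation}
F\le b\ \text{ and }\ \E e^{-F}\le b'\quad\Longrightarrow\quad \E F\ge-\ln b'\ \text{ and }\ \E F^2\le b^2+2b'.
\label{eq:moment}
\end{equation}
Throughout, $\sN$ is a standard normal variable with distribution function $\Phi$ and density $\varphi$. The letter $c$ denotes positive constants that depend only on the channels.

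\section{Finite-Block Reliability with a Deterministic Codebook}

In \cite{razeghi}, a single codebook is obtained by summing the ensemble error over all paths. That step needs an error below $1/|\cS_n(S)|$, which is not available at the rates in \eqref{eq:intro}. We instead show that the error concentrates over the choice of codebook, as is customary for arbitrarily varying channels \cite{ahlswede,csiszar}. Removing the words that are queried too often lets us keep the GRANDAB decoder unchanged.

\begin{theorem}[One Codebook for All Paths]
\label{thm:code}
Let $N=|\cS_n(S)|$, and suppose that $P_s\{G(X|Y)>\tau\}\le\epsilon$ for all $s\in\cS_n(S)$. Let $\delta>0$ satisfy $\epsilon+5\delta<1$, and let $M$ be an integer with
\[
9N^2/\delta^2\le M\le\delta a^n/\tau.
\]
Then there is a codebook of at least $(1-\epsilon-5\delta)M$ words on which GRANDAB, with order $G$ and budget $\tau$, has average error at most $\epsilon+5\delta$ under every $s\in\cS_n(S)$.
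\end{theorem}

\begin{proof}
Let $\cL(y)=\{x:G(x|y)\le\tau\}$. Call $x'$ \emph{heavy} if $P_s\{x'\in\cL(Y)\}>N/M$ for some admissible $s$, and \emph{light} otherwise. For each $s$, the average of this probability over $x'$ is at most $\tau/a^n\le\delta/M$. By Markov's inequality and a union bound, at most a fraction $\delta$ of all words are heavy.

Put $b_s(x,x')=W_s(x'\in\cL(Y)\,|\,x)\,\mathbf 1\{x'\text{ light}\}$. For uniform $X$ and all $x,x'$,
\begin{equation}
\E\, b_s(x,X)\le\delta/M,\qquad \E\, b_s(X,x')\le N/M.
\label{eq:rows}
\end{equation}
Draw $X_1,\dots,X_M$ independently and uniformly from $\A^n$. Let $H$ be the fraction of them that are heavy, and set
\[
A_s=\frac1M\sum_iW_s(X_i\notin\cL(Y)\,|\,X_i),\qquad B_s=\frac1M\sum_{i\ne i'}b_s(X_i,X_{i'}).
\]
The means of $A_s,B_s,H$ are at most $\epsilon,\delta,\delta$. The variances of $A_s$ and $H$ are at most $1/M$.

Two summands of $B_s$ are independent unless they share an index. At most $2M^2$ ordered pairs of summands share both indices, and each such product has mean at most $\delta/M$. A single index can be shared in four ways, each accounting for at most $M^3$ pairs. By \eqref{eq:rows}, the product has mean at most $N\delta/M^2$ if the shared index is second in both summands, and at most $\delta^2/M^2$ in the other three cases. Hence $\Var B_s\le(N+5)/M$.

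By Chebyshev's inequality, the probability that $H$ or any $A_s$ or $B_s$ exceeds its mean by more than $\delta$ is at most $(N^2+6N+1)/(M\delta^2)<1$. Fix a realization with $A_s+B_s+H\le\epsilon+5\delta$ for all $s$.

Let $e_s(i)=1$ if $X_i$ is heavy. Otherwise let $e_s(i)$ be the $W_s(\cdot|X_i)$-probability that $X_i\notin\cL(Y)$ or that some light $X_{i'}$ with $i'\ne i$ lies in $\cL(Y)$. The average of $e_s(i)$ is at most $\epsilon+5\delta$. If $X_i$ is heavy or repeated, then $e_s(i)=1$ for every $s$. Deleting all such indices therefore leaves at least $(1-\epsilon-5\delta)M$ distinct words and increases none of the averages. For each remaining word, $e_s(i)$ bounds the GRANDAB error.
\end{proof}

\begin{corollary}[Sublinear Switching]
\label{cor:sub}
If $S_n=o(n)$, GRANDAB with deterministic codebooks achieves every rate below $C$. If uniform input achieves capacity for some worst state, the capacity is $C=\min_kC(W_k)$.
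\end{corollary}

\begin{proof}
By \eqref{eq:count}, $\ln|\cS_n(S_n)|=o(n)$. Under $P_s$, the variable $-\ln p_s$ has mean at most $n\bar h$ and variance $O(n)$. By \eqref{eq:rank}, \eqref{eq:mix} and Chebyshev's inequality, the abandonment probability at $\tau=\lceil e^{n(\bar h+\eta)}\rceil$ vanishes uniformly in $s$ for each $\eta\in(0,C)$. Apply Theorem~\ref{thm:code} with $\delta=1/n$. A constant path gives the converse, and $C(W_k)\ge\ln a-h_k\ge C$ for every $k$.
\end{proof}

\section{The Cost of Within-Block Switching}
\label{sec:main}

From now on we assume the following for every worst state $j\in\Ks$.
\begin{itemize}
\item[(A1)] Uniform input is the unique capacity-achieving input of $W_j$.
\item[(A2)] $\E_k[(\ln(P_k/P_j))^2]<\infty$ for every $k$. In particular, $P_k\ll P_j$.
\end{itemize}
Under $P_k$ we have $\ln(q_k/q_j)\le\ln(P_k/P_j)-\ln p_k$ and $\E_k[q_j/q_k]\le1$. Thus $\ln(q_k/q_j)$ is square integrable, and so is $\ln p_j=\ln p_k+\ln(q_k/q_j)-\ln(P_k/P_j)$. For $j\in\Ks$ define
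\[
D_{kj}=\E_k\ln\frac{P_k}{P_j},\qquad v_{kj}=\Var_k\ln\frac{P_k}{P_j},\qquad D'_{kj}=\E_k\ln\frac{q_k}{q_j},\qquad g_{kj}=\E_k[-\ln p_j]-\bar h.
\]
Then $D_{kj}>0$ for $k\ne j$, and
\begin{equation}
D_{kj}=g_{kj}+D'_{kj}+\Delta_k.
\label{eq:chain}
\end{equation}
Set
\[
\theta=\max_{j\in\Ks,\ k\ne j}\frac{g_{kj}}{D_{kj}}.
\]
By \eqref{eq:chain}, $\theta\le1$, with equality exactly when two distinct worst states have the same output law. Let $\sigma^2$ be the least value of $v_{kj}/D_{kj}$ among the pairs that attain $\theta$. For $\theta>0$ define
\begin{equation}
(\kappa,\zeta)=
\begin{cases}
\big(\tfrac\theta2,\ \tfrac\sigma2\varphi(\Phi^{-1}(\theta))\big),&0<\theta<1,\\[1mm]
(1,\,0),&\theta=1,
\end{cases}
\qquad\quad \psi(\Lambda)=\kappa\Lambda-\zeta\sqrt\Lambda.
\label{eq:constants}
\end{equation}
Finally, let $V_\epsilon=\max_{j\in\Ks}V_j$ for $\epsilon\le1/2$, and $V_\epsilon=\min_{j\in\Ks}V_j$ for $\epsilon>1/2$.

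\begin{theorem}[Optimal Code Size and Query Budget under Switching]
\label{thm:main}
Assume $C>0$, (A1), (A2) and $\theta>0$. Fix $\epsilon\in(0,1)$ and a sequence $1\le S_n=o(n)$. Put
\[
\Lambda_n=\ln\frac n{S_n},\qquad \omega_n=\sqrt n+S_n\sqrt{\Lambda_n},\qquad
\Omega_n(\epsilon)=nC+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)-S_n\psi(\Lambda_n).
\]
Then
\begin{align}
\ln M^*(n,S_n,\epsilon)&=\Omega_n(\epsilon)+o(\omega_n),\label{eq:M}\\
\ln\tau^*(n,S_n,\epsilon)&=n\ln a-\Omega_n(\epsilon)+o(\omega_n).\label{eq:tau}
\end{align}
GRANDAB with deterministic codebooks attains both expansions simultaneously.
\end{theorem}

In particular, among such sequences, $\ln M^*=nC+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)+o(\sqrt n)$ holds exactly when $S_n\ln n=o(\sqrt n)$.

The proof occupies the next two subsections. We drop the subscript $n$ and write $\rho=S/n=e^{-\Lambda}$ and $\psi=\psi(\Lambda)$. Note that $\Lambda\le\ln n$.

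\subsection{Cellwise Posterior Ordering}

Let $\ell=\lceil\Lambda^4\rceil$. We cut the block into cells of length $\ell$ and treat switches within $\Lambda^2$ of a cut separately. Peres and Quas \cite{peres} use the same two scales. In their random model, cells with two transitions are negligible, whereas here those cells determine the answer.

Suppose first that $0<\theta<1$. On a cell of length $\ell'\le\ell$, give the path $u$ the weight $\nu(u)=(eK)^{-1}(K\ell)^{-\sw(u)}$. These weights sum to $e^{-1}(1+\frac{K-1}{K\ell})^{\ell'-1}\le1$. Define
\begin{equation}
Z(x,y)=\sum_{j\in\Ks}P_\bj(x,y)+e^{-\Lambda}\sum_u\nu(u)P_u(x,y),\qquad
Z(y)=\sum_xZ(x,y),\qquad Q^{\rm cell}(x|y)=\frac{Z(x,y)}{Z(y)}.
\label{eq:cell}
\end{equation}
Unlike $Q^{\rm sw}$, this mixes joint laws before normalizing. A switch that is visible from the output then incurs the factor $e^{-\Lambda}$ in both numerator and denominator, and the factor cancels.

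For a path $s$ on the cell, put $\Delta(s)=\sum_i\Delta_{s_i}$ and
\[
\Gamma(s)=\E_s[-\ln Q^{\rm cell}(X|Y)]-\ell'\bar h.
\]
Call the cell \emph{full} if $\ell'=\ell$. Call it \emph{regular} if it is full, $\sw(s)\ge1$, and the first and last constant runs of $s$ both have length at least $\Lambda^2$.

\begin{lemma}[Excess Self-Information in a Cell]
\label{lem:cell}
Let $0<\theta<1$ and $r=\sw(s)$. As $\Lambda\to\infty$, the following hold uniformly in $s$.
\begin{itemize}
\item[(a)] In every cell, $\Gamma(s)\le\Lambda+O((r+1)\ln\Lambda)-\Delta(s)$.
\item[(b)] In a full cell with $s=\bj$ and $j\in\Ks$, $\Gamma(s)\le O(e^{-\Lambda})$.
\item[(c)] In a regular cell, $\Gamma(s)\le r\,(\psi+o(\sqrt\Lambda))$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q_\nu=\sum_u\nu(u)q_u$ and $\lambda_r=\ln(eK)+r\ln(K\ell)$, and define
\[
F=\ln\frac{P_s(X,Y)}{Z(X,Y)},\qquad F'=\ln\frac{q_s(Y)}{Z(Y)}.
\]
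Then $\ln(p_s/Q^{\rm cell})=F-F'$, so $\Gamma(s)=\E F-\E F'-\Delta(s)$. Keeping only the term $u=s$ in \eqref{eq:cell}, and noting that $Z$ has total mass at most $K+1$, we get
\begin{equation}
F,F'\le\Lambda+\lambda_r,\qquad \E e^{-F},\ \E e^{-F'}\le K+1.
\label{eq:FF}
\end{equation}
With \eqref{eq:moment}, this proves (a).

Since $\theta<1$, there is $\beta\in(0,1)$ with $\int\sqrt{q_jq_{j'}}\le\beta$ for all distinct $j,j'\in\Ks$. We use $\ln(1+u+u')\le\sqrt u+u'$ for $u,u'\ge0$. In case (b), $F\le0$ and
\[
-\E F'\le\sum_{j'\in\Ks\setminus\{j\}}\E\sqrt{q_{\bj'}/q_\bj}+e^{-\Lambda}\,\E[q_\nu/q_\bj]\le K\beta^\ell+e^{-\Lambda}.
\]
This proves (b). We prove (c) in three steps.

\emph{Step 1: a first-order bound.} Let $D_j(s)$, $D'_j(s)$ and $g_j(s)$ be the sums of $D_{s_ij}$, $D'_{s_ij}$ and $g_{s_ij}$ over the cell. From $Z\ge P_\bj$ and \eqref{eq:FF},
\[
\E F\le\min\{\Lambda,D_j(s)\}+\lambda_r\qquad\text{for every }j\in\Ks.
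\]
Fix $\eta\in(0,1)$. As $t\downarrow0$, $-t^{-1}\ln\E_k(q_j/q_k)^t\to D'_{kj}$. Hence some $t\in(0,1)$ satisfies $\E_k(q_j/q_k)^t\le e^{-t(1-\eta)D'_{kj}}$ for all $k$ and all $j\in\Ks$. Subadditivity of $u\mapsto u^t$ and $\E(q_\nu/q_s)^t\le1$ give
\[
\E e^{-tF'}\le\sum_{j\in\Ks}e^{-t(1-\eta)D'_j(s)}+e^{-t\Lambda}.
\]
From now on let $j\in\Ks$ minimize $D'_j(s)$. By Jensen's inequality,
\[
\E F'\ge(1-\eta)\min\{\Lambda,D'_j(s)\}-t^{-1}\ln(K+1).
\]
Since $\eta$ is arbitrary, $\E F'\ge\min\{\Lambda,D'_j(s)\}-o(\Lambda)$ uniformly in $s$. By \eqref{eq:chain}, $D'_j(s)+\Delta(s)=D_j(s)-g_j(s)\ge(1-\theta)D_j(s)$. Therefore
\begin{align}
\Gamma(s)&\le\min\{\Lambda,D_j(s)\}-\min\{\Lambda,D_j(s)-g_j(s)\}+\lambda_r+o(\Lambda)\label{eq:crude}\\
&\le\Lambda\,\chi\big(D_j(s)/\Lambda\big)+\lambda_r+o(\Lambda),\label{eq:tent}
\end{align}
where $\chi(u)=\min\{1,u\}-\min\{1,(1-\theta)u\}$. The continuous function $\chi$ attains its maximum $\theta$ only at $u=1$, and it vanishes for $u\ge1/(1-\theta)$.

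\emph{Step 2: reduction to a critical burst.} Suppose (c) fails. Then there are $\eta>0$, a sequence $\Lambda\to\infty$, and regular cells with $\Gamma(s)\ge r(\psi+\eta\sqrt\Lambda)$. For $r\ge3$, \eqref{eq:tent} is at most $r(\theta/3+o(1))\Lambda<r\psi$. So eventually $r\le2$, and then $\lambda_r=o(\Lambda)$.

Now \eqref{eq:tent} forces $\chi(D_j(s)/\Lambda)>0$, so $s$ differs from $j$ in only $O(\Lambda)$ positions. Its first and last runs must therefore be in state $j$. Thus $r=2$, and $s$ consists of one burst of some state $k\ne j$, of length $L$, inside state $j$. Pass to a subsequence on which $(j,k)$ is fixed, and write $D,D',v$ for $D_{kj},D'_{kj},v_{kj}$.

We have $\Gamma(s)\ge(\theta-o(1))\Lambda$. By \eqref{eq:tent}, $LD/\Lambda\to1$. By \eqref{eq:crude}, $Lg_{kj}\ge(\theta-o(1))\Lambda$. Hence $(j,k)$ attains $\theta$, and so
\begin{equation}
D'+\Delta_k=(1-\theta)D,\qquad v/D\ge\sigma^2.
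\label{eq:critical}
\end{equation}

\emph{Step 3: the critical burst.} The variables $U=\ln(P_s/P_\bj)$ and $U'=\ln(q_s/q_\bj)$ are sums of $L$ i.i.d.\ square-integrable terms. We have $F\le\min\{\Lambda,U\}+\lambda_2$ and
\[
e^{-F'}\le e^{-\min\{\Lambda,U'\}}\Big(1+e^\Lambda\sum_{j'\in\Ks\setminus\{j\}}\frac{q_{\bj'}}{q_s}+\frac{q_\nu}{q_s}\Big).
\]
At least $\Lambda^2$ positions are in state $j$. As in (b), the logarithm of the bracket has mean at most $Ke^{\Lambda/2}\beta^{\Lambda^2}+1=O(1)$.

By \eqref{eq:critical}, $\Lambda-LD'\ge(\theta-o(1))\Lambda$. Hence $\E(U'-\Lambda)^+\le\Var(U')/(\Lambda-LD')=O(1)$, and $\E F'\ge LD'-O(1)$. It follows that
\[
\Gamma(s)\le\E\min\{\Lambda,U\}-(1-\theta)LD+O(\ln\Lambda).
\]
The variables $(U-LD)/\sqrt L$ have bounded second moments and converge in law to $\sqrt v\,\sN$. They therefore converge in Wasserstein-1 distance, that is, uniformly over 1-Lipschitz test functions. So we may replace $U$ by $\tilde U=LD+\sqrt{Lv}\,\sN$ at a cost $o(\sqrt\Lambda)$. With $z=\Phi^{-1}(1-\theta)$,
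\[
\E\min\{\Lambda,\tilde U\}\le\Lambda\,\Pp\{\sN>z\}+\E[\tilde U\,\mathbf 1\{\sN\le z\}]=\theta\Lambda+(1-\theta)LD-\sqrt{Lv}\,\varphi(z).
\]
Since $Lv/\Lambda\to v/D\ge\sigma^2$, we obtain $\Gamma(s)\le\theta\Lambda-\sigma\varphi(z)\sqrt\Lambda+o(\sqrt\Lambda)=2\psi+o(\sqrt\Lambda)$. This contradicts the choice of the cells.
\end{proof}

We now define the query distribution on the whole block. For $b\in\{0,\dots,\ell-1\}$, cut the block after every position congruent to $b$ modulo $\ell$. Let $Q^{(b)}$ be the product of the posteriors \eqref{eq:cell} over the resulting cells, and set
\begin{equation}
Q=\frac1\ell\sum_{b=0}^{\ell-1}Q^{(b)}\quad(0<\theta<1),\qquad\qquad Q=Q^{\rm sw}\quad(\theta=1).
\label{eq:Q}
\end{equation}
For a path $s$, let $J=-\ln p_s(X|Y)$, and let $N(s)$ count the positions with $s_i\notin\Ks$.

\begin{lemma}[Self-Information of a Block]
\label{lem:block}
Let $\theta>0$. For each $s\in\cS_n(S)$ there is a random variable $\Xi$ such that, under $P_s$, $-\ln Q(X|Y)\le J+\Xi$, $\Var\Xi=o(n)$, and
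\begin{equation}
\E(J+\Xi)\le n\bar h+S\psi+o(S\sqrt\Lambda)+O(\Lambda)-c\,\big(N(s)-(S+2)\ell\big)^+.
\label{eq:block}
\end{equation}
The estimates hold as $\Lambda\to\infty$, uniformly in $n$, $S$ and $s$.
\end{lemma}

\begin{proof}
For $\theta=1$, take $\Xi=\ln|\cS_n(S)|\le S\Lambda+O(S)$ and use $\E J\le n\bar h-cN(s)$.

Let $\theta<1$. A switch between positions $i$ and $i+1$ is \emph{exposed} by the offset $b$ if $i$ is within distance $\Lambda^2$ of $b+\ell\mathbb Z$. Each switch is exposed by at most $2\Lambda^2+1$ offsets, so some offset exposes only $O(S/\Lambda^2)$ switches. For that offset, let $\Xi=\ln\ell+\sum_{\rm cells}(F-F')$. Then $J+\Xi=-\ln(Q^{(b)}/\ell)\ge-\ln Q$, and its mean is $n\bar h+\ln\ell+\sum_{\rm cells}\Gamma$.

We apply Lemma~\ref{lem:cell} to four groups of cells.
\begin{itemize}
\item Regular cells contribute at most $S\psi+o(S\sqrt\Lambda)$.
\item Full cells that stay in one worst state contribute $O(ne^{-\Lambda})=O(S)$.
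\item Each full cell that stays in one other state contributes at most $-c\ell$, by (a). These cells cover at least $N(s)-(S+2)\ell$ positions.
\item Every remaining cell is one of at most two incomplete cells, or contains an exposed switch. By (a), they contribute $O(\Lambda+S/\Lambda+S\ln\Lambda)$.
\end{itemize}
This proves \eqref{eq:block}. The cells are independent under $P_s$, and each has $r\le\ell$ switches. By \eqref{eq:FF} and \eqref{eq:moment},
\[
\Var\Xi=O\big((n/\ell+2)\Lambda^2+S\ell\ln^2\Lambda\big).
\]
This is $o(n)$ because $n\ge e^\Lambda$ and $S=ne^{-\Lambda}$.
\end{proof}

\begin{proof}[Proof of achievability in Theorem~\ref{thm:main}]
Fix $\eta>0$ and let $\tau=\lceil a^ne^{-\Omega(\epsilon)+\eta\omega}\rceil$. We claim that
\begin{equation}
\limsup_{n\to\infty}\ \max_{s\in\cS_n(S)}P_s\{Q(X|Y)<1/\tau\}<\epsilon.
\label{eq:abandon}
\end{equation}
Choose maximizing paths along a subsequence that attains the upper limit. By \eqref{eq:block}, for large $n$,
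\[
\ln\tau-\E(J+\Xi)\ge\sqrt n\Big(\frac\eta2-\sqrt{V_\epsilon}\,\Phi^{-1}(\epsilon)\Big)+c\,\big(N(s)-(S+2)\ell\big)^+.
\]
Suppose $N(s)\ge n/\Lambda$ along a further subsequence. Since $(S+2)\ell=o(n/\Lambda)$, the right side is then at least $cn/\ln n$. As $\Var(J+\Xi)=O(n)$, the probability tends to zero.

Otherwise $N(s)=o(n)$, and along a further subsequence $\Var(J)/n\to V$ with $\min_{\Ks}V_j\le V\le\max_{\Ks}V_j$. The summands of $J$ are independent with bounded third moments, and $\Var\Xi=o(n)$. So $(J+\Xi-\E(J+\Xi))/\sqrt n$ converges in law to $\sqrt V\,\sN$. By the definition of $V_\epsilon$, we have $-\sqrt{V_\epsilon}\,\Phi^{-1}(\epsilon)\ge-\sqrt V\,\Phi^{-1}(\epsilon)$. The limit is therefore at most
\[
\Pp\big\{\sqrt V\,\sN\ge\eta/2-\sqrt V\,\Phi^{-1}(\epsilon)\big\}<\epsilon,
\]
also when $V=0$. This proves \eqref{eq:abandon}.

By \eqref{eq:rank} and \eqref{eq:abandon}, $\tau^*\le\tau$ for large $n$. Apply Theorem~\ref{thm:code} with a small fixed $\delta$ and $M=\lfloor\delta a^n/\tau\rfloor$. Its size condition holds because $\ln M=nC-o(n)$ and $\ln|\cS_n(S)|=o(n)$. We obtain a GRANDAB code with budget $\tau$, error at most $\epsilon$, and log size at least $\Omega(\epsilon)-\eta\omega-O(1)$. Finally, let $\eta$ tend to zero slowly.
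\end{proof}

The queries can be generated without sorting all $a^n$ words. By \eqref{eq:abandon}, it suffices to query $\{x:Q(x|y)\ge1/\tau\}$ in any order. Search the prefix tree depth first, and discard a prefix when its $Q$-marginal is below $1/\tau$. At most $\tau$ prefixes survive at each depth, so at most $an\tau$ marginals are evaluated. Each is computed in polynomial time by forward recursions over the state, with the switch count included for $Q^{\rm sw}$ as in \cite{razeghi}. The total is $\tau\cdot\mathrm{poly}(n)$ arithmetic operations.

\subsection{Hidden Bursts and the Converse}

We first record two consequences of (A1). For $j\in\Ks$ and an input law $\mu$,
\begin{equation}
I(\mu,W_j)=\sum_x\mu(x)D(W_j(\cdot|x)\|q_j)-D(\mu W_j\|q_j).
\label{eq:golden}
\end{equation}
The last term is at most quadratic in the distance from $\mu$ to the uniform law, because $w_j/q_j\le a$. Optimality of uniform input therefore gives
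\begin{equation}
D(W_j(\cdot|x)\|q_j)=C\qquad\text{for all }x\in\A.
\label{eq:kkt}
\end{equation}
Next, the laws $W_j(\cdot|x)$, $x\in\A$, are linearly independent. Otherwise a nonuniform $\mu$ would have $\mu W_j=q_j$, and it would be optimal by \eqref{eq:golden} and \eqref{eq:kkt}. The map $f\mapsto(\int f\,dW_j(\cdot|x))_x$ from bounded functions to $\mathbb R^a$ is thus onto. So there are bounded functions $f_{j,b}$, $b\in\A$, with
\begin{equation}
\int f_{j,b}\,dW_j(\cdot|x)=\mathbf 1\{x=b\}.
\label{eq:dual}
\end{equation}
For $k\notin\Ks$ put $f_{k,b}=1/a$. Then $f_{k,b}$ has mean $1/a$ under $q_k$ for every $k$.

\emph{A random path.} The block begins with $B$ \emph{frames}. Each frame has $m=\lceil e^\Lambda/\Lambda^2\rceil$ \emph{slots} of length $L$. The rest of the block is the \emph{tail}, and it stays in a worst state $j_*$ with $V_{j_*}=V_\epsilon$. Independently for each frame, draw $T$ uniformly from $\{1,\dots,m\}$ and use the frame path $u_T$ defined as follows.
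\begin{itemize}
\item If $\theta<1$, let $(j,k)$ attain both $\theta$ and $\sigma$. Put $D=D_{kj}$, $z=\Phi^{-1}(1-\theta)$,
\[
L=\big\lfloor(\Lambda-z\sigma\sqrt\Lambda)/D\big\rfloor,\qquad B=\lfloor(S-1)/2\rfloor.
\]
The path $u_t$ is in state $k$ on slot $t$ and in state $j$ elsewhere.
\item If $\theta=1$, let $j\ne k$ be worst states with $q_j=q_k$. Choose $x_0\in\A$ and $\beta_0\in(0,1)$ with $\int\sqrt{w_j(\cdot|x_0)w_k(\cdot|x_0)}\le\beta_0$. Put
\[
L=\lceil2a\Lambda/\ln(1/\beta_0)\rceil,\qquad B=S-1.
\]
In odd frames, $u_t$ is in state $j$ on slots $1,\dots,t$ and in state $k$ afterwards. In even frames the two states exchange roles.
\end{itemize}
If $S\le2$, take $B=0$ instead, and omit everything below that concerns frames or slots. Every resulting path lies in $\cS_n(S)$. We have $L=\Theta(\Lambda)$, and the frames occupy $BmL=O(n/\Lambda)$ positions. If $S\ge3$, there are $Bm\ge cn/\Lambda^2$ slots.

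\emph{Locally uniform codewords.} An encoder might try to shape its codewords so that switches become easier to locate. We show that it cannot afford to. The argument is in the spirit of results on the empirical distribution of good codes \cite{shamai,pv}.

Let $\alpha=\rho^{1/8}$ and $d=\lfloor\sqrt\Lambda\rfloor$. For a word $x$, let $\xi\in\A^L$ be the content of a slot chosen uniformly among its $Bm$ slots. Call $x$ \emph{balanced} if every letter has frequency within $\alpha$ of $1/a$ in the tail, and
\begin{equation}
\big|\Pp\{\xi_I=b\}-a^{-|I|}\big|\le\alpha\qquad\text{for all }I\subset\{1,\dots,L\}\text{ with }|I|\le d\text{ and all }b\in\A^I.
\label{eq:balanced}
\end{equation}

\begin{lemma}[Unbalanced Codewords]
\label{lem:bad}
Consider codebooks of size $M$ with $\ln M\ge nC-n\rho^{1/3}$, with disjoint decoding regions $\cD_x$. Uniformly over the paths $s$ constructed above,
\[
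\frac1M\sum_{\text{unbalanced codewords }x}W_s(\cD_x|x)\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Fix $s$. For each $(I,b)$ in \eqref{eq:balanced}, form the average over all slots of $\prod_{i\in I}f_{s_i,b_i}(Y_i)$, where positions are counted within the slot. For each letter $b$, also form the average of $f_{j_*,b}(Y_i)$ over the tail. There are at most $(aL+1)^d+a=e^{o(\Lambda)}\le n$ such statistics. Their means under $q_s$ are $a^{-|I|}$ and $1/a$, respectively.

Under $W_s(\cdot|x)$, \eqref{eq:dual} shows that each mean is within $1/m$ of the corresponding frequency in $x$. Indeed, at most a fraction $1/m$ of the slots are in a state outside $\Ks$. Also $1/m\le\alpha/4$ for large $n$.

Under either law, each statistic averages at least $cn/\Lambda^2$ independent terms of absolute value at most $e^{O(d)}=\rho^{-o(1)}$. By Hoeffding's inequality, it deviates from its mean by $\alpha/4$ or more with probability at most $\exp(-n\rho^{1/4+o(1)})$.

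Let $\cT$ be the set of outputs at which some statistic is at least $\alpha/2$ from its $q_s$-mean. Since $n\rho^{1/3}\ge n^{2/3}$, for large $n$ we have $q_s(\cT)\le e^{-3n\rho^{1/3}}$. Moreover, $W_s(\cT^c|x)\to0$ uniformly over unbalanced $x$.

Under $W_s(\cdot|x)$, the variable $\ln(w_s/q_s)$ has variance $O(n)$. By \eqref{eq:kkt}, its mean is at most $nC+BL\ln a=nC+o(n\rho^{1/3})$. It therefore exceeds $nC+n\rho^{1/3}$ with probability $O(n^{-1/3})$. For unbalanced $x$ this yields
\[
W_s(\cD_x|x)\le o(1)+e^{nC+n\rho^{1/3}}q_s(\cD_x\cap\cT).
\]
Summing over the unbalanced codewords and dividing by $M$ gives at most $o(1)+e^{-n\rho^{1/3}}$.
\end{proof}

Let $\bar W$, with density $\bar w$, be the channel averaged over the random path. Let $\bar q$ be the product density with factor $q_j$ at each frame position and $q_{j_*}$ at each tail position. Define $\imath=\ln(\bar w(Y|x)/\bar q(Y))$ with $Y\sim\bar W(\cdot|x)$.

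\begin{lemma}[Balanced Codewords]
\label{lem:good}
For every sequence of balanced words $x$,
\[
\E\,\imath\le nC-S\psi+o(\omega),\qquad (\imath-\E\,\imath)/\sqrt n\to\sqrt{V_\epsilon}\,\sN\ \text{ in law}.
\]
\end{lemma}

\begin{proof}
The variable $\imath$ is a sum of independent contributions from the frames and the tail. By \eqref{eq:kkt}, each tail symbol contributes mean $C$, and its conditional variance averages to $V_{j_*}$ over a uniform input letter. The tail has length $n-o(n)$ and asymptotically uniform composition. Its centered contribution, divided by $\sqrt n$, thus converges in law to $\sqrt{V_\epsilon}\,\sN$.

Within a frame, $\bar w=m^{-1}\sum_tw_{u_t}$, and the contribution is
\begin{equation}
\imath_{\rm fr}=\ln\frac{w_{u_T}}{q_\bj}-\ln\frac{w_{u_T}}{\bar w}.
\label{eq:frame}
\end{equation}
Given $T$, the first term has variance $O(mL)$ and mean $mLC+O(L)$. The second has second moment at most $\ln^2m+2$ by \eqref{eq:moment}. So the frames have total variance $O(B(mL+\Lambda^2))=o(n)$, which proves the limit law.

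It remains to bound the mean. Let $\bar\imath$ be the average of $\E\,\imath_{\rm fr}$ over the frames. Since $\psi=O(\ln n)=o(\omega)$, it suffices to prove
\begin{equation}
\bar\imath\le mLC-2\psi+o(\sqrt\Lambda)\quad(\theta<1),\qquad\quad
\bar\imath\le mLC-\psi+o(\sqrt\Lambda)\quad(\theta=1).
\label{eq:goal}
\end{equation}
We use the following consequence of \eqref{eq:balanced}. Fix a function $\phi$ on $\A$ and a positive integer $r$. Expanding the power shows that $\E(\sum_i\phi(\xi_i))^r$ differs from its value for i.i.d.\ uniform letters by $O(L^r\alpha)=o(1)$. In particular, each letter count of $\xi$ has mean square deviation $O(L)$ from $L/a$.

\emph{Case $\theta<1$.} Let $U_t$ be the sum of $\ln(w_k/w_j)(Y_i|x_i)$ over slot $t$. Then
\[
\imath_{\rm fr}=\ln\frac{w_\bj}{q_\bj}+\ln\Big(\frac1m\sum_te^{U_t}\Big).
\]
In the first term, a symbol outside the burst has mean $C$. A burst symbol with input $b$ has mean $C-g(b)$, where $g(b)=\E_k[-\ln p_j\,|\,X=b]-\bar h$. The uniform average of $g(b)$ is $g_{kj}=\theta D$.

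Given $T$ and $U_T$, each $e^{U_t}$ with $t\ne T$ has mean at most one. By Jensen's inequality, the second term has conditional mean at most $\ln(1+e^{U_T}/m)\le\ln2+(U_T-\ln m)^+$. Averaging over the frames and over $T$ selects a uniformly random slot, so
\begin{equation}
\bar\imath\le mLC-\theta LD+\E(U-\ln m)^++O(1).
\label{eq:burst}
\end{equation}
Here $U=\sum_{i\le L}\ln(w_k/w_j)(Y_i|\xi_i)$, where $Y$ is the output of $W_k$ with input $\xi$.

Let $D(b)=D(W_k(\cdot|b)\|W_j(\cdot|b))$, and split
\[
U-LD=\sum_i\big(D(\xi_i)-D\big)+\sum_i\Big(\ln\frac{w_k}{w_j}(Y_i|\xi_i)-D(\xi_i)\Big).
\]
By the method of moments, the first sum divided by $\sqrt L$ is asymptotically centered normal with variance $\Var D(X)$, for uniform $X$. Given $\xi$, the second sum consists of $a$ independent centered i.i.d.\ sums. Their lengths, divided by $L$, tend to $1/a$ in probability. After division by $\sqrt L$, its conditional characteristic function therefore converges in probability to that of a centered normal law with variance $v_{kj}-\Var D(X)$.

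Thus $(U-LD)/\sqrt\Lambda\to\sigma\sN$ in law, with bounded second moments. Also $(\ln m-LD)/\sqrt\Lambda\to z\sigma$. Hence
\[
\E(U-\ln m)^+=\sigma\sqrt\Lambda\,\E(\sN-z)^++o(\sqrt\Lambda)=\sigma\sqrt\Lambda\,\big(\varphi(z)-z\theta\big)+o(\sqrt\Lambda).
\]
Substituting this and $\theta LD=\theta\Lambda-z\theta\sigma\sqrt\Lambda+O(1)$ into \eqref{eq:burst} proves \eqref{eq:goal}.

\emph{Case $\theta=1$.} By \eqref{eq:kkt} and $q_j=q_k$, the first term of \eqref{eq:frame} has mean $mLC$. Therefore
\[
\E\,\imath_{\rm fr}=mLC-\ln m+\E\ln\Sigma,\qquad \Sigma=\sum_t\frac{w_{u_t}}{w_{u_T}}.
\]
Jensen's inequality always gives $\E[\ln\Sigma\,|\,T]\le\ln m$. Call a slot \emph{rich} if it contains $x_0$ at least $L/(2a)$ times. By Chebyshev's inequality, the fraction of slots that are not rich is $O(1/L)$.

For $t<T$, the paths $u_t$ and $u_T$ differ throughout slot $T$. For $t>T$, they differ throughout slot $T+1$. Suppose that slot $T$ is rich, and that slot $T+1$ is rich if $T<m$. Then $\E[\sqrt{w_{u_t}/w_{u_T}}\,|\,T]\le\beta_0^{L/(2a)}\le e^{-\Lambda}$ for every $t\ne T$, so
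\[
\E[\ln\Sigma\,|\,T]\le2\ln\E[\sqrt\Sigma\,|\,T]\le2\ln(1+me^{-\Lambda})\le2\ln2.
\]
Averaging gives $\bar\imath\le mLC-\ln m+O(1+L^{-1}\ln m)=mLC-\Lambda+O(\ln\Lambda)$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:main}]
Suppose that, for some $\eta>0$ and infinitely many $n$, there is a code with worst-path error at most $\epsilon$ and $\ln M\ge\Omega(\epsilon)+3\eta\omega$. Its average success probability over $\bar W$ is at least $1-\epsilon$. Since $\sqrt n+S\Lambda=o(n\rho^{1/3})$, Lemma~\ref{lem:bad} applies. The unbalanced codewords thus contribute $o(1)$ to this probability.

For a balanced codeword we use the standard change of measure \cite{hayashi,ppv}:
\[
\bar W(\cD_x|x)\le\Pp\{\imath>\ln M-\eta\omega\}+Me^{-\eta\omega}\,\bar q(\cD_x).
\]
The last term contributes at most $e^{-\eta\omega}$ to the average. Apply Lemma~\ref{lem:good} to the balanced codewords that maximize the first term. For large $n$,
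\[
\ln M-\eta\omega-\E\,\imath\ge\sqrt n\,\big(\sqrt{V_\epsilon}\,\Phi^{-1}(\epsilon)+\eta\big).
\]
The upper limit of the success probability is therefore at most
\[
\Pp\big\{\sqrt{V_\epsilon}\,\sN\ge\sqrt{V_\epsilon}\,\Phi^{-1}(\epsilon)+\eta\big\}<1-\epsilon.
\]
This contradiction completes the proof of \eqref{eq:M}.

For \eqref{eq:tau}, apply Theorem~\ref{thm:code} to an optimal order, with a small fixed $\delta$ and $M=\lfloor\delta a^n/\tau^*\rfloor$. The size condition holds by the upper bound already proved for $\tau^*$. Hence
\[
n\ln a-\ln\tau^*\le\ln M^*(n,S,\epsilon+5\delta)+O(1)\le\Omega(\epsilon+5\delta)+o(\omega).
\]
The function $\epsilon\mapsto\sqrt{V_\epsilon}\,\Phi^{-1}(\epsilon)$ is continuous, so letting $\delta\downarrow0$ proves \eqref{eq:tau}.
\end{proof}

\subsection{A Linear Number of Switches}

\begin{corollary}[Capacity Dichotomy]
\label{cor:linear}
Assume $C>0$, (A1) and (A2).
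\begin{itemize}
\item[(i)] If $\theta>0$, then \eqref{eq:linear} holds as $\rho\downarrow0$, with the constants \eqref{eq:constants}. Moreover, the capacity for a sequence $(S_n)$ equals $C$ if and only if $S_n=o(n)$.
\item[(ii)] If $\theta\le0$, then $C(\rho)=C$ for every $\rho\in(0,1)$ with $2\rho\ln(eK/\rho)<C$.
\end{itemize}
In both cases GRANDAB with deterministic codebooks achieves the stated rates.
\end{corollary}

\begin{proof}
(i) Fix a small $\rho$ and let $S=\lfloor\rho n\rfloor$. Lemma~\ref{lem:block} is uniform in $n$, and $\Var(J+\Xi)=O(n)$. By Chebyshev's inequality, the abandonment probability tends to zero as $n\to\infty$, uniformly in the path, at a budget exponent
\[
\bar h+\rho\,\psi(\ln(1/\rho))+o\big(\rho\sqrt{\ln(1/\rho)}\big).
\]
For small $\rho$, \eqref{eq:count} shows that Theorem~\ref{thm:code} applies with $\delta=1/n$. This gives the lower bound in \eqref{eq:linear}.

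Let $C^+(\rho)=\limsup_nn^{-1}\ln M^*(n,\lfloor\rho n\rfloor,1/2)$, so that $C^+(\rho)\ge C(\rho)$. Given any sequence $\rho_i\downarrow0$, choose increasing $n_i\ge\rho_i^{-2}$ with
\[
\ln M^*(n_i,\lfloor\rho_in_i\rfloor,1/2)\ge n_i\big(C^+(\rho_i)-\rho_i\big).
\]
Apply Theorem~\ref{thm:main} with $S_{n_i}=\lfloor\rho_in_i\rfloor$ and with $S_n=1$ for all other $n$. This gives the upper bound in \eqref{eq:linear}, even for $C^+$.

In particular, $C^+(\rho)<C$ for all small $\rho$. If $S_n$ is not $o(n)$, then $S_n\ge\rho n$ infinitely often for some such $\rho$, and the capacity is below $C$. The other direction is Corollary~\ref{cor:sub}.

(ii) Order queries by $p_\bj$ for any $j\in\Ks$. Since $g_{kj}\le0$ for all $k$, the variable $-\ln p_\bj$ has mean at most $n\bar h$ and variance $O(n)$ under every path. The abandonment probability thus vanishes at every budget exponent above $\bar h$. By \eqref{eq:count}, Theorem~\ref{thm:code} with $\delta=1/n$ applies at every rate strictly between $2\rho\ln(eK/\rho)$ and $C$. A constant path gives the converse.
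\end{proof}

\section{Evaluation for Binary-Input Channels}

Suppose that $a=2$, $C>0$, and uniform input is optimal for the worst states. The two conditional output laws of a worst state are then distinct, so \eqref{eq:golden} and \eqref{eq:kkt} show that the optimizer is unique. Thus, for binary input, (A1) follows from the hypothesis of \cite{razeghi}.

Consider two binary symmetric channels with crossover probabilities $p\in(0,1/2)$ and $p'$, where $p'<p$ or $p'\ge1-p$. State 1 is a worst state, (A2) holds, and
\[
\theta=\frac{(p'-p)\ln\frac{1-p}p}{p'\ln\frac{p'}p+(1-p')\ln\frac{1-p'}{1-p}}.
\]
All three regimes occur. If $p'<p$, then $\theta<0$. If $p'=1-p$, which is a polarity reversal, then $\theta=1$. If $p'>1-p$, then $0<\theta<1$. For $(p,p')=(0.1,0.95)$, direct evaluation gives $\theta\approx0.937$, $\sigma\approx0.794$, $\kappa\approx0.468$ and $\zeta\approx0.049$.

Next consider BPSK with noise density proportional to $\exp(-|u/\varsigma|^\gamma)$, where $1<\gamma<2$, as in \cite{razeghi}. These channels are symmetric and their log-likelihood ratios grow polynomially, so every finite family satisfies (A1) and (A2). As $y\to\infty$, we have $-\ln q(y)\sim(y/\varsigma)^\gamma$, and the posterior log odds are asymptotic to $2\gamma\varsigma^{-\gamma}y^{\gamma-1}$. Distinct parameters therefore give distinct output laws and distinct posteriors. The first fact implies $\theta<1$. By the second, any two distinct worst states $j,k$ have $g_{kj}=\E_k\ln(p_k/p_j)>0$. Hence $0<\kappa<1/2$ whenever two members of the family tie for the smallest capacity.

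\section{Conclusion}

Under (A1) and (A2), the sign of $\theta$ decides whether infrequent switching reduces capacity. When $\theta>0$, the loss per switch is $\kappa\ln(n/S)-\zeta\sqrt{\ln(n/S)}$, up to the remainder in Theorem~\ref{thm:main}, and GRANDAB matches the best decoder to that accuracy. The path-counting penalty is tight to leading order when two worst states share an output law. For $0<\theta<1$, the loss comes from bursts of logarithmic length, and a cellwise posterior attains it. We have not determined $C(\rho)$ in general at switching rates bounded away from zero, nor the constants when (A1) or (A2) fails.

\end{document}
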